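# Unsupervised Speedup Learning in Nearly Square-Root Time and Polynomial Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsupervised speedup learner must turn a domain theory and some unsolved problems into a fast problem solver. Tadepalli showed that polynomial space and polynomially many problems suffice for serially decomposable domains. With $n$ features, $b$ operators and diameter $d$, the worst-case time bound of his algorithm is about $n!\,b^d$. In this paper, we first remove the factor $n!$ under the same hypotheses. Our main result is that when the operators have inverses, expected time $b^{(1/2+\gamma)d}$, up to polynomial factors, suffices for every fixed $\gamma>0$. The space is still polynomial, and the feature ordering is still unknown. This is nearly the speed of bidirectional search, without its exponential memory. The dependence of the sample size on the number of feature values also drops from linear to logarithmic. The price is a polynomial increase in solution length. We show that both exponents, $1$ and $1/2$, are optimal for opaque operators.

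## Introduction

Speedup learning spends search effort once so that later problems can be solved without search. In the unsupervised model of [Tadepalli 1992], the learner receives problems without solutions and must work in polynomial space. The main result of that paper, its Theorem 4, is that an algorithm called Batch-Learn learns all serially decomposable domains whose features have a polynomial number $h$ of values.

That theorem does not limit the learning time, and Batch-Learn has two expensive parts. It backtracks through as many as $n!$ feature orderings, and it finds macros by forward search, at a cost of up to about $b^d$ each. Bidirectional search would reduce the second cost to $b^{d/2}$, but it needs more memory than the model allows.

We reduce both costs. The bounds are summarized below, with polynomial factors omitted from the times. Here $k$ is any fixed positive integer, and all three learners use polynomial space.

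| | Domains | Learning time | Number of examples, times $\epsilon$ | Solution length |
|---|---|---|---|---|
| Batch-Learn | serially decomposable | $n!\,b^d$ | $n\ln n+nh\ln 2+\ln\frac1\delta$ | $nd$ |
| Theorem 5 | the same | $b^d$ | at most twice the above | $nd$ |
| Theorem 10 | also reversible | $b^{(1/2+1/k)d}$, expected | $\ln n!+2n\ln h+\ln\frac1\delta$ | $(2n)^k d$ |

Two ideas are involved. First, the learner keeps an ordering until it sees a concrete violation of decomposability. We arrange that a wrong ordering can hurt the learner, in accuracy or in running time, only by exposing such a violation. Second, the two halves of a bidirectional search need not reach the same state. They need only reach states that the macros already learned can connect. This leaves so few kinds of meeting places that they can be tried one at a time, with no stored frontier.

## Previous Work

Korf introduced macro-tables and serial decomposability [Korf 1985]. Given a feature ordering and invertible operators, his partial-match bidirectional search goes to half the depth of the longest macro, but stores exponentially many states. Tadepalli and Natarajan learn macro-tables in polynomial time for a fixed ordering, from a teacher whose solutions come from such a table [Tadepalli & Natarajan 1996]. Bylander showed that recognizing a failure of serial decomposability is NP-complete, whether or not an ordering is given [Bylander 1992]. Our learners never certify their orderings.

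For shortest words in permutation groups, the space of bidirectional search can be reduced to about $b^{d/4}$ [Fiat et al. 1989]. The general tradeoff for deterministic collision search keeps the product of time and space near $b^d$ (see [Rosenbaum 2013]). Bisson and Sutherland find short products in a finite group in square-root time and small space when the generators are random [Bisson & Sutherland 2012]. We know of no earlier worst-case bound near $b^{d/2}$ for learning macro-tables with polynomial space and polynomial solution lengths, even when the ordering is given.

We borrow several techniques. Filling a table by passing states through its finished part goes back to Sims, and our Lemma 9 adapts the use of Schreier generators in his method [Sims 1970]. Korf's composition of macros is closely related. Searching along a tower of subgroups, with word lengths multiplying at each stage, is the "subgroup attack" on Cayley hash functions (see [Petit & Quisquater 2013]). Learning an ordering by demotion is standard for decision lists and priority orders [Helmbold, Sloan & Warmuth 1990; Blum, Mansour & Morgenstern 2014]. Our sample bounds use the counting argument of [Blumer et al. 1987]. What we add is a worst-case, polynomial-space analysis for opaque operators, in which neither the tower nor the diameter is known.

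## PAC Speedup Learning Framework

A domain has a set $S$ of states, a goal state $g$, and $b$ operators. A state is a vector of $n$ features, each with values numbered from $1$ to at most $h$. As in [Tadepalli 1992], $h$ is polynomial in $n$, and the operators are polynomial-time procedures. An inapplicable operator yields a dead state $\bot\notin S$, which all operators leave fixed.

A *word* is a sequence of operators, and $xw$ is the result of applying the word $w$ to $x$. A state $x$ is *solvable* if $xw=g$ for some $w$. We write $N$ for the number of solvable states. The *diameter* $d$ is the greatest length of a shortest solution, so $d<N\le h^n$. The learner is told neither $d$ nor $N$. A *meta-domain* is a set of domains.

**Definition 1 (Tadepalli)** *A* learning algorithm *for a meta-domain receives the goal and operators of one of its domains, the parameters $n,\epsilon,\delta$, and independent examples from an arbitrary distribution on solvable states. With probability at least $1-\delta$, it must output a problem solver that fails with probability at most $\epsilon$ on that distribution. Its sample size and space must be polynomial in $n,d,1/\epsilon,1/\delta$ and the input length, and the solver must run in polynomial time.*

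We allow the learner to toss coins. The notation $O^*(\cdot)$ hides factors polynomial in $n,h,b,d,1/\epsilon,\ln(1/\delta)$ and the cost of applying an operator. The polynomial may depend on the constant $k$.

## Serial Decomposability and Macro-tables

Given an ordering $F_1,\ldots,F_n$ of the features, we write $x\equiv_i y$ if $x$ and $y$ agree on $F_1,\ldots,F_i$. The dead state has the special value $\bot$ in every feature. Thus failing to apply counts as an effect of an operator, as is needed for a macro found at one state to be usable at another.

**Definition 2** *An ordering is* valid *if $x\equiv_i y$ implies $xo\equiv_i yo$ for all states $x,y$, all operators $o$, and all $i$. A meta-domain satisfies the* serial decomposability bias *if each of its domains has a valid ordering, and every state reachable from a solvable state is solvable.*

By induction, a valid ordering has the same property for words as for operators.

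**Definition 3** *A domain is* reversible *if each operator $o$ is paired with a known operator $\bar o$, possibly itself, such that $xo=y$ exactly when $y\bar o=x$, for all $x,y\in S$.*

Eight Puzzle and Rubik's Cube are reversible. The word $\bar w$ is $w$ reversed, with each operator replaced by its partner. If $xw\ne\bot$, then $xw\bar w=x$. In a reversible domain, every solvable state can be reached from $g$ in at most $d$ steps, so

$$N\le(d+1)b^d. \tag{1}$$

We need tables for orderings that may be invalid. A *table* has, for each column $i$, a set $V_i$ of values of $F_i$. For each $v\in V_i$, it holds a *macro* $w_{i,v}$ and a *witness* state $t_{i,v}$ with

$$t_{i,v}\equiv_{i-1}g,\qquad t_{i,v}(F_i)=v,\qquad t_{i,v}w_{i,v}\equiv_i g .$$

The goal value always belongs to $V_i$, with the empty macro and the witness $g$. The *initial* table has no other entries. At most $n(h-1)$ entries can be added to it.

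A *conflict* is a tuple $(x,y,w,i)$ with $x,y\in S$, $x\equiv_i y$ and $xw\not\equiv_i yw$. The procedure in Table 1 either succeeds, finds a conflict, or gets stuck. If it is stuck at $t$ in column $i$, then $t\equiv_{i-1}g$ and $t(F_i)\notin V_i$. A table *solves* $x$ if Solve$(x,n)$ succeeds. Our learners output this procedure together with a table.

```
Procedure Solve (State x, Last column j)
For i := 1 thru j
    v := x(F_i);                /* the value read in column i */
    If v ∉ V_i Then return "stuck at x in column i";
    If not (x w(i,v) ≡_i g)
        Then return the conflict (x, t(i,v), w(i,v), i);
    x := x w(i,v);
Return the concatenation of the macros used;
```

Table 1: Using a Table That May Be Incomplete or Wrongly Ordered

## Learning Macro-tables without Backtracking

In this section we remove the search through orderings. Each feature has an integer *rank*, initially 1. The *current ordering* sorts the features by increasing rank, with ties broken in a fixed way. Given a conflict $(x,y,w,i)$ for this ordering, the learner picks a feature among $F_1,\ldots,F_i$ on which $xw$ and $yw$ differ, and adds 1 to its rank. We call this a *demotion*.

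**Lemma 4** *If the domain has a valid ordering, then there are at most $\binom n2$ demotions.*

**Proof:** Let $p(f)$ be the position of feature $f$ in a fixed valid ordering. We show that $\mathrm{rank}(f)\le p(f)$ always holds. Suppose that $f$ is demoted because of $(x,y,w,i)$. Since $xw$ and $yw$ differ on $f$, the states $x$ and $y$ differ on some feature $e$ with $p(e)\le p(f)$. This feature is not among $F_1,\ldots,F_i$, so it comes after $f$ in the current ordering. Before the demotion, therefore,

$$\mathrm{rank}(f)\le \mathrm{rank}(e)\le p(e)<p(f).$$

The invariant is preserved, and the number of demotions is at most $\sum_f(p(f)-1)=\binom n2$. •

```
Procedure Rank-Learn
Draw m problems;
Repeat passes; a conflict causes a demotion and starts a new pass:
    Take the initial table for the current ordering;
    For each sample problem s, in order
        While Solve(s,n) is stuck at some t in some column i
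            Find by iterative deepening a shortest w with t w ≡_i g;
            Enter w in column i with witness t;
    Return the table;
```

Table 2: Learning without Backtracking

**Theorem 5** *Let $m=\lceil\frac2\epsilon(\ln n!+n(h-1)\ln2+\ln\frac1\delta)\rceil$. Rank-Learn is a learning algorithm for every meta-domain that satisfies the serial decomposability bias and has polynomial $h$. It performs at most $n^3h$ searches, runs in time $O^*(b^d)$, and yields solutions of length at most $nd$.*

**Proof:** Every stuck state is reachable from a sample problem and hence solvable. Each search therefore ends by depth $d$, in time $O^*(b^d)$ and polynomial space. There are at most $\binom n2+1$ passes, each with at most $K=n(h-1)$ searches. Entries do not change within a pass, so a problem once solved stays solved.

To bound the error, fix an ordering and consider the pass that would be made with it. Call a table *bad* if it fails with probability greater than $\epsilon$. Put $Z_j=0$ if, before the $j$th example, the pass has been abandoned or its table is not bad. Otherwise put $Z_j=1/2$ if the table fails on that example, and $Z_j=1$ if it succeeds. Given the earlier examples, $Z_j$ has expectation at most $1-\epsilon/2$. Hence $E[\prod_j Z_j]\le(1-\epsilon/2)^m$.

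If the pass returns a bad table, then all its earlier tables were bad, and at most $K$ examples caused failures. In that case $\prod_j Z_j\ge2^{-K}$. By Markov's inequality, this has probability at most $2^Ke^{-\epsilon m/2}\le\delta/n!$. Summing over the orderings completes the proof. •

The error analysis uses only that the search is deterministic. Any complete deterministic problem solver may therefore replace iterative deepening. Learning then costs at most $n^3h$ calls to that solver, plus work polynomial in the other parameters and the lengths of its answers.

## Bidirectional Learning of Macro-tables

In this section the domain is reversible. Besides the ranks, the learner keeps a *radius* $r$ and a *width* $M$. Let

$$\mathrm{Ball}(x)=\{xu:\ |u|\le r,\ xu\ne\bot\}.$$

A *scan* of a ball enumerates the words $u$ one at a time. It takes $O^*(b^r)$ time and polynomial space. By reversibility,

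$$\text{if $t$ is solvable and } \mathrm{Ball}(t)\cap\mathrm{Ball}(g)=\emptyset,\text{ then } d>2r. \tag{2}$$

The *volume* of a table is $Q=\prod_i|V_i|$. A table is *closed* if it solves every state in the ball of every witness, including the witness $g$.

Procedure Meet in Table 3 finds a new macro. It is called with a solvable state $t$ at which Solve is stuck in column $i$. It chooses a *cut* $c<i$ and classifies states by *color*. The color of $x$ is the list of values read by Solve$(x,i-1)$ in columns $c+1,\ldots,i-1$, followed by the value of $F_i$ in the resulting state. Thus colors belong to $V_{c+1}\times\cdots\times V_{i-1}\times\{1,\ldots,h\}$. An empty product of sizes is taken to be 1.

```
Procedure Meet (State t, Column i)
1. While Solve(x,i-1) is stuck for some x in Ball(t) ∪ Ball(g)
       Replace t and i by the state and column where it is stuck;
2. c := the least c ≥ 0 with |V_{c+1}| ··· |V_{i-1}| ≤ M;
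3. For each possible color
       Scan Ball(t) for a state t u of that color;
       Scan Ball(g) for a state g u' of that color;
       If both exist Then go to 4;
   Return "far";
4. α := Solve(t u, c);   α' := Solve(g u', c);
   w := u α followed by the inverse of u' α';
   If t w ≡_i g Then enter w in column i with witness t
                Else return the conflict of Lemma 6;
```

Table 3: Meeting in the Middle without a Stored Frontier

Any conflict found by a call to Solve is returned at once.

**Lemma 6** *Meet either adds an entry with a solvable witness, returns a conflict, or returns "far." In the last case $d>2r$. It makes at most $2n+2hM$ scans.*

**Proof:** Each replacement in step 1 decreases $i$ and leaves $t$ solvable, so this step makes at most $2n$ scans. Afterwards, every state in either ball has a color. There are at most $hM$ possible colors. If none occurs in both balls, then the balls are disjoint and (2) applies.

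Suppose that $tu$ and $gu'$ have the same color. Solve applies the same word $\beta$ to both in columns $c+1,\ldots,i-1$. The states

$$y=tu\alpha\beta,\qquad y'=gu'\alpha'\beta$$

agree with $g$ on the first $i-1$ features, and with each other on $F_i$. Hence $y\equiv_i y'$. Let $z$ be the inverse of $u'\alpha'\beta$. Then $y'z=g$ and $yz=tw$. Either $tw\equiv_i g$, or $(y,y',z,i)$ is a conflict. •

Macros built from other macros can grow exponentially long. However, the word $\beta$ cancels above, so the new macro uses no column after the cut. This limits the nesting.

**Lemma 7** *Suppose that a table is built from the initial table by calls to Meet, with $r$, $M$ and the ordering fixed, and that $Q\le M^k$ before each call. Then every macro has length at most $2r(2n)^{k-1}$.*

**Proof:** Consider a chain of nonempty macros in columns $i_0>i_1>\cdots>i_p$, each used in the construction of the one before it. When the macro in column $i_j$ was made, its cut satisfied $c\ge i_{j+1}\ge1$. By the minimality of $c$,

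$$\prod_{l=i_{j+1}}^{i_j-1}|V_l|\ \ge\ \prod_{l=c}^{i_j-1}|V_l|\ >\ M .$$

The sets $V_l$ only grow, so all $p$ inequalities hold just before the macro in column $i_0$ is entered. They concern disjoint ranges of columns. If $p\ge k$, they give $Q>M^k$, a contradiction. Every chain therefore has at most $k$ members.

Let $L_j$ be the greatest length of a macro whose chains have at most $j$ members, with $L_0=0$. Step 4 gives $L_j\le2r+2(n-1)L_{j-1}$. By induction, $L_j\le2r(2n)^{j-1}$. •

Short macros thus require $M\ge Q^{1/k}$, while speed requires a small $M$. The danger is that an invalid ordering may produce a volume much larger than $N$. We detect this by running the table backwards.

A *trial* chooses $v_i\in V_i$ independently and uniformly for all $i$, and sets $x_n=g$. For $i=n,\ldots,1$, it computes $x_{i-1}=x_i\bar w_{i,v_i}$ and checks that $x_{i-1}\equiv_i t_{i,v_i}$. It stops at the first failed check.

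**Lemma 8** *A trial yields a conflict with probability at least $1-N/Q$.*

**Proof:** When step $i$ is reached, the earlier checks ensure that $x_i\equiv_i g$. Also $t_{i,v_i}w_{i,v_i}\equiv_i g$. If check $i$ fails, then $(x_i,\ t_{i,v_i}w_{i,v_i},\ \bar w_{i,v_i},\ i)$ is a conflict.

If all checks pass, then Solve$(x_0,n)$ reads $v_1,\ldots,v_n$ and visits $x_1,\ldots,x_n=g$. So $x_0$ is solvable and determines the chosen tuple. At most $N$ of the $Q$ tuples can therefore pass. •

The next lemma shows that macros never have to be learned from examples. If an example defeats a closed table, then the ordering or the radius is at fault.

**Lemma 9** *Suppose that the table is closed, and that Solve is stuck at a solvable state $t$ in column $i$. With one scan, and further work polynomial in $r$ and the size of the table, we can find a conflict or conclude that $d>2r$.*

**Proof:** Scan $\mathrm{Ball}(t)$ for a state $x=tu$ on which Solve$(x,i)$ succeeds. It succeeds on all of $\mathrm{Ball}(g)$, so if there is no such state, then (2) applies. Suppose that $x$ is found.

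First let $i=1$. Take the witness $t'$ of column 1 with $t'\equiv_1x$. Either $t'\bar u$ is dead, or it lies in $\mathrm{Ball}(t')$ and so has its first value in $V_1$. But $x\bar u=t$ is not dead, and its first value is outside $V_1$. Hence $(x,t',\bar u,1)$ is a conflict.

Now let $i\ge2$. Let $\alpha=\mathrm{Solve}(x,i-1)$ and $\ell=u\alpha$. The condition

$$y\ell\equiv_{i-1}g\quad\text{and}\quad (y\ell)(F_i)\in V_i \tag{3}$$

holds for $y=t$. Let $t'$ be any witness of column $i$, so that $t'\equiv_{i-1}t$. Check that $t'p\equiv_{i-1}tp$ for every prefix $p$ of $\ell$. A failed check is a conflict. If none fails, then $t'u$ is not dead and lies in $\mathrm{Ball}(t')$. Moreover, Solve reads the same values from $t'u$ as from $x$ in the first $i-1$ columns, and so arrives at $t'\ell$. Since the table solves $t'u$, condition (3) holds for $y=t'$.

Unless a conflict has been found, (3) now holds for $|V_i|+1$ states with distinct values of $F_i$, namely $t$ and the witnesses of column $i$. Two of them, $y$ and $y'$, must satisfy $y\ell\equiv_i y'\ell$. Then $(y\ell,y'\ell,\bar\ell,i)$ is a conflict. •

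Table 4 puts these parts together.

```
Procedure Meet-Learn (Integer k)
Draw m problems;   r := 0;   M := 1;
Repeat rounds; a conflict causes a demotion and starts a new round,
and a finding that d > 2r adds 1 to r and starts a new round:
    Take the initial table for the current ordering;
    While Q ≤ M^k and the table is not closed
        Scan the balls of the witnesses for a state not solved;
        Call Meet on the state and column where Solve is stuck;
    If Q > M^k
        Then run ⌈log_2(n² h^n)⌉ trials;
             If none yields a conflict Then M := 2M
    Else If the table solves all m problems
        Then return the table
    Else apply Lemma 9 where an unsolved problem is stuck;
```

Table 4: Bidirectional Learning in Polynomial Space

### Example: Eight Puzzle

The features are the positions of the blank and the tiles. In the goal, the blank is in the center and tile 1 is at the top left. Suppose that the current ordering begins with tile 1. Let $x$ be the goal with the blank moved up, so that $x\equiv_1g$. Moving the blank left displaces tile 1 in $x$ but not in $g$. This is a conflict, and a learner that meets it demotes tile 1.

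Now take the valid ordering: blank, tile 1, ..., tile 8. The full columns have sizes $9,8,7,6,5,4,3,1,1$, and the volume is $181440<64^3$. Let $k=3$ and $M=64$. Suppose that five columns are full and a macro is missing from the sixth. Since $6\cdot5\le64<7\cdot6\cdot5$, the cut is $c=3$. Each side of the search uses known macros to place the blank and tiles 1 and 2. The two sides have met if they then read the same positions for tiles 3, 4 and 5. There are at most $6\cdot5\cdot9=270$ colors to try, however large the balls are. •

We can now prove our main result.

**Theorem 10** *Let $Z$ be a meta-domain of reversible domains that satisfies the serial decomposability bias and has polynomial $h$. Fix $k\ge1$, and let*

$$m=\left\lceil\frac1\epsilon\left(\ln n!+2n\ln h+\ln\frac1\delta\right)\right\rceil .$$

*Then Meet-Learn is a learning algorithm for $Z$. It always halts, always uses polynomial space, and has expected running time*

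$$O^*\!\left(b^{d/2}N^{1/k}\right)\ \le\ O^*\!\left(b^{(1/2+1/k)d}\right).$$

*The solutions of the learned solver have length at most $(2n)^k\lceil d/2\rceil$.*

**Proof:** We first bound the number of rounds. The radius increases only when $d>2r$, so $r\le\lceil d/2\rceil$. The width doubles only when $M^k<Q\le h^n$, so $M<2h^n$. By Lemma 4, there are at most $\binom n2$ demotions. By Lemmas 6 and 9, every round but the last ends in one of these three events. Hence there are $O(n^2+d+n\log h)$ rounds.

Lemma 7 applies in each round. A solution consists of at most $n$ macros, which gives the stated length and a polynomial-time solver. The learner stores only the sample, the ranks, one table, and polynomially many words and counters of polynomial size. Each round makes at most $n(h-1)+1$ closure tests and at most that many calls to Meet. Each closure test makes at most $nh$ scans. The total time is therefore $O^*(b^{d/2}\widehat M)$, where $\widehat M$ is the final width.

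Let $M_0$ be the least power of 2 with $M_0^k\ge2N$. Then $M_0\le4N^{1/k}$. The width can exceed $M_0$ only if, in some round with $M=M_0$ and $Q>M_0^k\ge 2N$, no trial yields a conflict. By Lemma 8, this has conditional probability at most $1/(n^2h^n)$ in any one such round. There are at most $\binom n2+1\le n^2$ such rounds, since each ends in a demotion or a doubling. So $\Pr[\widehat M>M_0]\le h^{-n}$, and

$$E[\widehat M]\le M_0+2h^n\cdot h^{-n}\le6N^{1/k}.$$

This proves the first time bound, and (1) gives the second.

It remains to bound the error. All scans use a fixed order, so the While loop is deterministic. It never looks at the sample. For a given domain, its table therefore depends only on the ordering, $r$ and $M$. There are $n!$ orderings. There are at most $h^n$ radii, since $r\le d<h^n$. There are at most $h^n$ widths, since $M$ is a power of 2 below $2h^n$. The output thus belongs to a family of at most $n!\,h^{2n}$ tables that is fixed before the sample is drawn.

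A table with error greater than $\epsilon$ solves all $m$ examples with probability at most $e^{-\epsilon m}$. The returned table solves them all. Its error therefore exceeds $\epsilon$ with probability at most $n!\,h^{2n}e^{-\epsilon m}\le\delta$. •

The coins serve only to control the running time. If the trials are omitted, then $M<2h^{n/k}$ always holds. This gives a deterministic learner with time $O^*(b^{d/2}h^{n/k})$ and the same other guarantees.

## Lower Bounds

The framework treats operators as opaque. In this section we take that to mean that the learner and its solver obtain information about an operator only by applying it to states of their choice. The following bounds hold even if the learner has unlimited space and is given a valid ordering.

**Theorem 11** *Let $\epsilon=\delta=1/2$. There are two meta-domains that satisfy the serial decomposability bias with $h\le n$, the second of them reversible, with the following property. For every learning algorithm and all large $n$, there is a domain with $n$ features on which the expected number of operator applications during learning is at least*

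*(a) $b^d/\mathrm{poly}(n)$ in the first meta-domain, and*

*(b) $b^{(1/2-o(1))d}$ in the second.*

*In both cases this number is also $\Omega((n-1)^{n-1})$, while $b$ and $d$ are $O(n)$.*

**Proof:** Let $q=n-1$. The states are the pairs $(x,z)\in\mathbb Z_q^q\times\{0,1\}$, and the goal is $(0,0)$. Put

$$Ax=(x_1,\ x_2+x_1,\ \ldots,\ x_q+x_{q-1}).$$

For each $a\in\mathbb Z_q$, an operator maps $(x,z)$ to $(Ax+ae_1,z)$, where $e_1$ is the first unit vector. A further operator, *flip*, complements $z$ if $x$ equals a secret vector $x^*$, and otherwise does nothing. The vectors $e_1,Ae_1,\ldots,A^{q-1}e_1$ form a triangular matrix with unit diagonal. Hence $q$ steps can take any $x$ to any other.

For (a), add an operator that maps $(x,z)$ to $(0,z)$. Then $b=q+2$ and $d\le q+2$. For (b), add instead the inverses of the first $q$ operators; flip is its own inverse. Then $b=2q+1$ and $d\le2q+1$. In both cases all states are solvable. The ordering $x_1,\ldots,x_q,z$ is valid, because $A$ and $A^{-1}$ are lower triangular.

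Concentrate the distribution on $(0,1)$. Run the learner, run its solver on this problem, and execute the answer. The last two stages use at most $p(n)$ operator applications, for some polynomial $p$. Suppose that the learner uses at most $T$ applications in expectation for every secret. Every solution applies flip at $x^*$. By Markov's inequality, the whole process does so within its first $4T+p(n)$ applications with probability at least $1/2-1/4$.

Now fix the coins and choose $x^*$ uniformly. Until flip is applied at $x^*$, the process behaves as it would if flip were the identity. In that run, the first $4T+p(n)$ applications try at most that many vectors, independently of $x^*$. Hence $(4T+p(n))/q^q\ge1/4$, and $T=\Omega(q^q)$.

In case (a), $b^d\le e^2(q+2)^2q^q$. In case (b), $b^d\le q^{(2+o(1))q}$. Both bounds follow. •

## Discussion

In Batch-Learn, the examples determine which macros are built. In Meet-Learn, they serve only to test the ordering and the radius, which is why the sample size grows with $\ln h$ instead of $h$. For Eight Puzzle with $\epsilon=\delta=0.1$, Theorem 10 asks for 547 examples, against about 780 in [Tadepalli 1992]. These are worst-case estimates, and we report no experiments.

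Korf measures search by the length $\Delta$ of the longest optimal macro, which may be less than $d$. If a valid ordering is supplied, as in his setting, our time bound becomes $O^*(b^{\Delta/2}N^{1/k})$. Indeed, if $tuv\equiv_i g$ with $|u|,|v|\le r$, then validity gives $tu\equiv_i g\bar v$. These two states behave alike through column $i$, so neither Meet nor Lemma 9 increases the radius once $2r\ge\Delta$.

Theorem 10 has two costs. It assumes reversibility, and Theorem 11(a) shows that its time bound is impossible under the original hypotheses alone. It also lengthens the solutions by a polynomial whose degree grows as the exponent approaches $1/2$. We do not know whether length $nd$ can be kept at this speed in polynomial space. Our optimality statements concern the worst case in $b$ and $d$, and particular domains may allow much faster learning.

## Conclusions

We determined the optimal time exponent of unsupervised speedup learning for serially decomposable domains with opaque operators. In general it is $1$: time $O^*(b^d)$ suffices, and an unknown feature ordering costs only a polynomial factor. For reversible domains it is $1/2$, in the sense that every larger exponent is achievable and no smaller one is. All the upper bounds hold within the polynomial space that the framework requires.
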